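\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title[The LASSO with appended random columns]{A sharp lower bound on the
prediction error of the LASSO with rotation invariant appended columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chr\'etien proposed to remove the design conditions from prediction bounds
for the LASSO by appending random columns to the design matrix. We determine
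how much this can gain. Consider a Gaussian linear model with $n$
observations, any design and any regression vector, and let $\sigma^2R$ be
the prediction risk of the best tuned LASSO. Append any number of random
columns which are independent of the noise and have a rotation invariant
joint law. We prove that, for every fixed tuning parameter, the square root
of the new risk is at least $\sigma(\sqrt{nR/(n+R)}-C\sqrt{\log n})$. For
suitable designs, sufficiently many uniform unit columns attain the leading
term. Thus, when $R\gg\log n$, the risk is at best asymptotically halved, and
there is no first order gain if also $R\ll n$. The lower bound holds for all
nonnegative coercive convex penalties vanishing at zero. It implies that the
fast rate announced for the augmented LASSO fails, already for $1$-sparse
vectors.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe
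\[
y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),
\]
where $X\in\R^{n\times p}$ is deterministic, and that we estimate $X\beta$ by
$X\hat\beta_\lambda$, with
\begin{equation}\label{plain}
\hat\beta_\lambda\in\argmin_{b\in\R^p}\ \tfrac12\|y-Xb\|^2+\lambda\pen(b).
\end{equation}
The choice $\pen=\|\cdot\|_1$ gives the LASSO \cite{Tib}. If $X$ is
incoherent and $\beta$ is a generic $s$-sparse vector with $s$ small enough,
its squared prediction error is $O(\sigma^2s\log p)$ \cite{CP}. For some
other designs, the error is much larger for every $\lambda$
\cite{DHL,ZWJ,Bel}.

Chr\'etien \cite{Chr} suggested a remedy. One draws a matrix
$X_0\in\R^{n\times p_0}$ with independent uniform unit columns, and runs the
LASSO on $X_\sharp=[X,X_0]$. With general penalties, the estimator is
\begin{equation}\label{aug}
\hat\beta_\sharp=(\hat b,\hat b_0)\in\argmin_{b,\,b_0}\
\tfrac12\|y-Xb-X_0b_0\|^2+\lambda\big(\pen(b)+\pen_0(b_0)\big).
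\end{equation}
A bound of order $\sigma^2s\log(p+p_0)$ is announced in
\cite[Section 4]{Chr}, with $p_0$ polynomial in $n$, for all normalized
designs satisfying a restricted non-singularity condition.

Noise columns have since been used for support recovery, in Lasso-Zero
\cite{DS} and in the Noise Collector \cite{MNPT}. For minimum norm least
squares they can act as a ridge penalty \cite{KLS}. Their effect on the
prediction error of the LASSO is less clear. The lower bounds of
\cite{DHL,ZWJ} concern particular designs, and enlarging a design can help:
columns computed from the design do repair the LASSO on certain ill
conditioned problems \cite{KKMR}. In the other direction, Flynn, Hurvich and
Simonoff \cite{FHS} showed that superfluous predictors can degrade the
optimally tuned LASSO when all predictors are orthonormal. We know of no
earlier comparison of \eqref{plain} and \eqref{aug} which is valid for every
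design.

The purpose of this paper is to give such a comparison, with the best leading
term. Let $\sigma^2R$ and $\sigma^2R_\sharp$ be the prediction risks of
\eqref{plain} and \eqref{aug}, each at its best deterministic $\lambda$.
Assume that $X_0$ is independent of $\epsilon$ and has a rotation invariant
law, and that the penalties are as in Section~\ref{notations}. We show that
\begin{equation}\label{intro}
\sqrt{R_\sharp}\ \ge\ \sqrt{\frac{nR}{n+R}}-C\sqrt{\log n}
\end{equation}
for every $X$ and every $\beta$. The constant $C$ is numerical. In
particular, it does not depend on the number or the lengths of the appended
columns. We also give examples, over the whole range of $R$, in which the
construction of \cite{Chr} with large $p_0$ attains the leading term up to an
additive constant.

The reason for \eqref{intro} is that random columns have only two effects.
They shrink the residual, and they add independent noise to the response.
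Shrinkage can yield a gain of James--Stein type \cite{JS}, and the added
noise yields nothing more. Descriptions of a convex estimator by an effective
penalty and an effective Gaussian noise are familiar for Gaussian designs
\cite{TOH}. For rotation invariant designs they have been obtained through
message passing \cite{RSF}, in proportional asymptotics with separable
penalties \cite{GAK,TYR}. Here $X$ is arbitrary and $p_0$ is unrestricted,
so we prove the one-sided, non-asymptotic statement that we need.

Section~\ref{results} contains the statements and Section~\ref{proofs} their
proofs. Section~\ref{examples} shows that the bound is sharp and gives a
counterexample to the rate announced in \cite{Chr}. A lemma on determinants
is proved in the appendix.

\subsection{Notations and standing assumptions}\label{notations}
Throughout, $n\ge2$. The penalties $\pen$ and $\pen_0$ are finite, convex and
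nonnegative, vanish at $0$ and tend to infinity at infinity. This covers all
norms, the ridge penalty and the elastic net. The matrix $X_0$ is independent
of $\epsilon$ and \emph{rotation invariant}: $UX_0$ has the law of $X_0$ for
every $U\in O(n)$. Its columns need not be independent.

We write $\|\cdot\|$ for the Euclidean norm and $\omega_n$ for the volume of
the unit ball of $\R^n$. The density of $\mathcal N(0,\tau^2I)$ is
$\varphi_\tau$, and $\prox_h(x)$ is the minimizer of
$\frac12\|x-\cdot\|^2+h$. The $j$th elementary symmetric function of the
eigenvalues of $A$ is $\mathsf e_j(A)$. The letters $c,C$ denote positive
numerical constants which may change from line to line.

If $F\ge0$ is an $\ell$-Lipschitz function of a standard Gaussian vector,
Gaussian concentration and the Poincar\'e inequality give
\begin{equation}\label{conc}
\bP\big(F\le(\bE F^2)^{1/2}-\ell-t\big)\le e^{-t^2/(2\ell^2)},\qquad t\ge0.
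\end{equation}
Convex functions with Lipschitz gradient have positive semidefinite Hessians
almost everywhere. All our changes of variables are bi-Lipschitz.

\section{Main results}\label{results}

\subsection{The effect of a randomly rotated convex term}
Let $f$ and $k$ be differentiable convex functions on $\R^n$, with $f$
$1$-strongly convex and $\nabla k(0)=0$. Let $U$ be uniform on $O(n)$ and
let $\zeta\sim\mathcal N(0,I)$. For $\eta,\tau\ge0$, define $g_U$ and
$G_{\eta,\tau}$ by
\[
\nabla f(g_U)+U^t\nabla k(Ug_U)=0,\qquad
\nabla f(G_{\eta,\tau})+\eta G_{\eta,\tau}=\tau\zeta .
\]
Our tool says that an event which is very unlikely for all the
$G_{\eta,\tau}$ is unlikely for $g_U$.

\begin{prop}\label{comp}
Let $4\le n\le N\le K$, and assume that $\nabla f$ and $\nabla k$ are
$K$-Lipschitz. Let $\Gamma=(K^{-11}\mathbb Z\cap[0,17N^3])^2$. Then, for
every closed set
\[
E\subset\{g:\ 1/N\le\|g\|\le N,\ \|\nabla f(g)\|\le N\},
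\]
we have
\[
\bP(g_U\in E)\le K^C\sum_{(\eta,\tau)\in\Gamma}
\bP\big(\dist(G_{\eta,\tau},E)\le1/K\big).
\]
\end{prop}

\subsection{A lower bound on the prediction error}

\begin{defi}
The oracle risks without and with appended columns are
\[
R=\inf_{\lambda>0}\frac{\bE\|X\hat\beta_\lambda-X\beta\|^2}{\sigma^2},
\qquad
R_\sharp=\inf_{\lambda>0}
\frac{\bE\|X_\sharp\hat\beta_\sharp-X\beta\|^2}{\sigma^2},
\]
where the second expectation is over $\epsilon$ and $X_0$. We put
$\Phi=\sqrt{nR/(n+R)}$.
\end{defi}

The fitted values are unique and are $1$-Lipschitz functions of $y$.
Comparison with the noiseless problem gives
$\|X\hat\beta_\lambda-X\beta\|\le\|\epsilon\|+\sqrt{2\lambda\pen(\beta)}$.
Hence $R\le n$ and $R/2\le\Phi^2\le n/2$.

After solving \eqref{aug}, one may predict with all the columns or with the
original ones only. The theorem treats both choices.

\begin{theo}\label{main}
Under the assumptions of Section~\ref{notations}, the following holds for all
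$X$ and $\beta$, every fixed $\lambda>0$ and every $t>0$.

\smallskip\noindent
{\rm(a)} With probability at least $1-n^Ce^{-t^2/C}$,
\begin{equation}\label{full}
\|X_\sharp\hat\beta_\sharp-X\beta\|\ge\sigma(\Phi-t).
\end{equation}
Consequently, $\sqrt{R_\sharp}\ge\Phi-C\sqrt{\log n}$.

\smallskip\noindent
{\rm(b)} Let $L\ge n$. With probability at least $1-L^Ce^{-t^2/C}$, either
$\|y-X_\sharp\hat\beta_\sharp\|<\sigma/L$, or every solution of \eqref{aug}
satisfies
\begin{equation}\label{drop}
\|X\hat b-X\beta\|\ge\sigma(\sqrt R-t).
\end{equation}
The first alternative can be omitted if $\pen_0=\|\cdot\|_1$, the columns of
$X_0$ have norm at most one, and $\lambda\ge\sigma/L$.
\end{theo}

\subsection{Comments}
If $R/\log n\to\infty$, part (a) gives $R_\sharp\ge(\frac12-o(1))R$. If
moreover $R/n\to0$, that is, if the original estimator is consistent, it
gives $R_\sharp\ge(1-o(1))R$. Since the theorem applies to each pair
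$(X,\beta)$ separately, any lower bound for the best tuned LASSO of larger
order than $\log n$ carries over to its augmented version. The theorem gives
no information when $R$ is of smaller order than $\log n$, and we do not know
whether the logarithm is needed.

If $\lambda$ is selected from a fixed finite grid, in any way and using the
data, the failure probabilities are multiplied by the size of the grid.

Some assumption on $X_0$ is necessary, since one could otherwise append a
large multiple of $X\beta$. A deterministic matrix chosen without looking at
$X$ is nevertheless subject to the same limits on average over rotations of
the design, because $[UX,X_0]$ and $[X,U^tX_0]$ define equivalent problems.

Finally, part (b) does not cover the interpolating limit $\lambda\to0$ used
in \cite{DS,MNPT}, and we make no claim about support recovery or refitting.

\section{Proofs}\label{proofs}

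We will use the following lemma twice. When $V$ is uniform on all of $O(n)$,
part (i) holds as an equality without the factor $2n^2$; this is the finite
free convolution formula of \cite{MSS}.

\begin{lemm}\label{det}
Let $n\ge4$, let $A,B$ be positive semidefinite $n\times n$ matrices, and let
$v_1,v_2$ be orthonormal.

\smallskip\noindent
{\rm(i)} If $V$ is uniform among the orthogonal matrices fixing $v_1$ and
$v_2$, then
\[
\bE\det(A+V^tBV)\le2n^2\sum_{j=0}^n\binom nj^{-1}
\mathsf e_{n-j}(A)\,\mathsf e_j(B).
\]
{\rm(ii)} If $V$ is uniform among those fixing $v_1$, then the conditional
expectation of $\det(A+V^tBV)$ given $\la v_2,Vv_2\ra$ is a polynomial of
degree at most two in $\la v_2,Vv_2\ra$.
\end{lemm}

\begin{proof}
The proof is in Appendix~\ref{app}.
\end{proof}

\subsection{Proof of Proposition \ref{comp}}
Put $\kappa=K^{-11}$. With a point $g\ne0$ we associate
\[
w=-\nabla f(g),\quad r_1=\|g\|,\quad r_2=\dist(w,\R g),\quad
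\Delta=r_1r_2=\|g\wedge w\|.
\]

\subsubsection{The collinear case}
At $g=g_U$ we have $\la g,w\ra=\la Ug,\nabla k(Ug)\ra\ge0$. Suppose that, for
some $U$, the point $g=g_U$ lies in $E$ and has $r_2\le1/(2K)$. The
projection of $w$ on $\R g$ is $ag$ with $0\le a\le N^2$. Choose
$(\eta,0)\in\Gamma$ with $|\eta-a|\le\kappa$. Then
$\|\nabla f(g)+\eta g\|\le1/K$, and strong convexity gives
$\|g-G_{\eta,0}\|\le1/K$. Since $G_{\eta,0}$ is deterministic, one term of
the sum equals one and there is nothing to prove. We may therefore assume
that $\Delta\ge1/(2K^2)$ at $g_U$ whenever $g_U\in E$.

\subsubsection{A change of variables}
Let $x,z$ be uniform in the ball of radius $\kappa$, independent of each
other and of $U$. Let $g'$ solve
\[
\nabla f(g')+U^t\nabla k(U(g'+x))=z.
\]
Strong convexity gives $\|g'-g_U\|\le2K\kappa$. When $g_U\in E$, passing from
$g_U$ to $g'$ thus changes $w$ by at most $2K^2\kappa$ and $\Delta$ by at
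most $3K^3\kappa$. So $g_U\in E$ implies $g'\in E'$, where
\[
E'=\Big\{g:\ \dist(g,E)\le\frac1K,\ \ \frac1{2N}\le r_1\le2N,\ \
\|w\|\le2N,\ \ \Delta\ge\frac1{4K^2}\Big\}.
\]
Note that $r_2\ge1/(8K^3)$ on $E'$.

Write $A(g)=\nabla^2f(g)$ and $B(u)=\nabla^2k(u)$. For fixed $U$, the map
\[
(g,u)\mapsto(x,z)=\big(U^tu-g,\ \nabla f(g)+U^t\nabla k(u)\big)
\]
is a bijection of $\R^{2n}$ with absolute Jacobian $\det(A(g)+U^tB(u)U)$.
Hence
\[
\bP(g'\in E')=\frac1{(\omega_n\kappa^n)^2}\int_{E'}\int_{\R^n}
\bE\big[\mathbf 1_{\Omega(g,u)}\det(A(g)+U^tB(u)U)\big]\,du\,dg,
\]
where $\Omega(g,u)=\{\|Ug-u\|\le\kappa,\ \|Uw-\nabla k(u)\|\le\kappa\}$.
This event is unchanged if $U$ is replaced by $UV$, with $V$ fixing $g$ and
$w$. Averaging over such $V$ and using Lemma~\ref{det}(i), we get
\begin{equation}\label{sumj}
\bP(g_U\in E)\le2n^2\sum_{j=0}^n\binom nj^{-1}
\int_{E'}\mathsf e_{n-j}(A(g))\,I_j(g)\,dg,
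\end{equation}
with
\[
I_j(g)=\frac1{(\omega_n\kappa^n)^2}\int_{\R^n}
\mathsf e_j(B(u))\,\bP(\Omega(g,u))\,du .
\]

\subsubsection{An upper bound on $I_j(g)$}
Fix $j$ and $g\in E'$. We proceed in three steps.

\emph{First step.} A ball of radius $\kappa$ contains at most a fraction
$(\kappa/r)^d$ of a $d$-dimensional sphere of radius $r$. This follows from
the monotonicity of the surface area of convex bodies, applied in the affine
hull of the sphere. Now $Ug$ is uniform on a sphere of dimension $n-1$ and
radius $r_1$. Given $Ug$, the point $Uw$ is uniform on a sphere of dimension
$n-2$ and radius $r_2$. Therefore
\begin{equation}\label{omega}
\bP(\Omega(g,u))\le\Big(\frac\kappa{r_1}\Big)^{n-1}
\Big(\frac\kappa{r_2}\Big)^{n-2}\le K^C\kappa^{2n}\Delta^{-n}.
\end{equation}

\emph{Second step.} Let $\alpha=(j+1)/(n+2)$, and let $\nu$ be the positive
root of
\[
\alpha(1-\alpha)r_1^2\nu^2+(2\alpha-1)\la g,w\ra\nu-\|w\|^2=0.
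\]
Since $\alpha(1-\alpha)\ge1/(2n)$, we have $\nu r_1\le4n\|w\|$, and so
$\nu\le16N^3$. Set
\[
\eta=\alpha\nu,\quad\eta'=(1-\alpha)\nu,\quad
\ell=\|\eta g-w\|,\quad\ell'=\|\eta'g+w\|.
\]
The equation for $\nu$ says that $\eta g-w$ and $\eta'g+w$ are orthogonal.
Their sum is $\nu g$ and their exterior product is $\nu\,g\wedge w$. Thus
\begin{equation}\label{ll}
\ell\ell'=\nu\Delta,\qquad
\frac1{8K^3}\le r_2\le\ell,\ell'\le\nu r_1\le8nN.
\end{equation}

\emph{Third step.} If $\Omega(g,u)$ is not empty, then
\[
\|\eta'u+\nabla k(u)\|\le\ell'+(1+\eta')\kappa\le(1+1/n)\ell'.
\]
The map $u\mapsto\eta'u+\nabla k(u)$ is injective, and its Jacobian is
$\det(\eta'I+B(u))\ge(\eta')^{n-j}\mathsf e_j(B(u))$. The integral of
$\mathsf e_j(B(u))$ over these $u$ is therefore at most
$3\omega_n(\ell')^n(\eta')^{j-n}$. With \eqref{omega} and \eqref{ll}, this
gives
\begin{equation}\label{Ij}
I_j(g)\le K^C\frac{\nu^n(\eta')^{j-n}}{\omega_n\ell^n}
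=\frac{K^C}{\alpha^j(1-\alpha)^{n-j}}\cdot\frac{\eta^j}{\omega_n\ell^n}.
\end{equation}

\subsubsection{Recognizing the Gaussian densities}
The integer $j$ is the mode of the binomial law with parameters $(n,\alpha)$,
so $\binom nj\alpha^j(1-\alpha)^{n-j}\ge1/(n+1)$. Also,
$\eta^j\mathsf e_{n-j}(A)\le\det(\eta I+A)$. Hence \eqref{sumj} and
\eqref{Ij} yield
\[
\bP(g_U\in E)\le K^C\sum_{j=0}^n\int_{E'}
\frac{\det(\eta I+A(g))}{\omega_n\ell^n}\,dg,
\]
where $\eta$ and $\ell$ depend on $j$ and $g$. By \eqref{ll}, we can choose
$(\bar\eta,\tau)\in\Gamma$ with $\eta\le\bar\eta\le\eta+\kappa$ and
\[
\|\nabla f(g)+\bar\eta g\|\le\ell+2N\kappa\le\tau\sqrt n\le(1+1/n)\ell .
\]
Stirling's formula gives $\omega_n\ge cn^{-1/2}(2\pi e/n)^{n/2}$, whence
\[
\varphi_\tau(\nabla f(g)+\bar\eta g)\ge(2\pi e\tau^2)^{-n/2}
\ge\frac{c}{\sqrt n\,\omega_n\ell^n}.
\]
The integrand is thus at most $C\sqrt n$ times
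$\det(\bar\eta I+A(g))\,\varphi_\tau(\nabla f(g)+\bar\eta g)$, which is the
density of $G_{\bar\eta,\tau}$ at $g$. We bound this density by the sum of
the densities over all points of $\Gamma$ with $\tau>0$. Integration over
$E'$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{main}}
By scaling, we may take $\sigma=1$. Both \eqref{full} and \eqref{drop} are
trivial for $t>\sqrt n$. After enlarging $C$, we may thus assume that
$12\le t\le\sqrt n$ and that $n$ exceeds any given numerical constant.

\subsubsection{Optimality conditions}
Replace $X_0$ by $U^tX_0$, where $U$ is uniform on $O(n)$ and independent of
$(\epsilon,X_0)$, and condition on $X_0$. Define
\[
h(m)=\lambda\min_{X(b-\beta)=m}\pen(b),\qquad
h_0(w)=\lambda\min_{X_0b_0=w}\pen_0(b_0),
\]
with $\min\emptyset=+\infty$. These functions are proper, closed and convex,
and $h_0\ge h_0(0)=0$. Since $X(\hat\beta_{a\lambda}-\beta)=
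\prox_{ah}(\epsilon)$, we have
\begin{equation}\label{Rprox}
R=\inf_{a>0}\bE\|\prox_{ah}(\epsilon)\|^2.
\end{equation}
In the variables $m=X(b-\beta)$ and $w=U^tX_0b_0$, problem \eqref{aug}
becomes
\begin{equation}\label{mw}
\min_{m,w}\ \tfrac12\|\epsilon-m-w\|^2+h(m)+h_0(Uw).
\end{equation}
Its solutions, and their common residual $g$, are characterized by
\begin{equation}\label{kkt}
\epsilon=g+m+w,\qquad g\in\partial h(m),\qquad Ug\in\partial h_0(Uw).
\end{equation}
The left sides of \eqref{full} and \eqref{drop} are $\|\epsilon-g\|$ and
$\|m\|$. As $0$ minimizes $h_0$,
\begin{equation}\label{acute}
\la g,w\ra\ge0,\qquad\text{and hence}\qquad
\|g\|,\|w\|\le\|\epsilon\|+\|m\|.
\end{equation}

\subsubsection{Smoothing}
As in \cite{CM}, we use a small quadratic penalty centered at the truth. For
$\delta>0$, add $\frac\delta2\|m\|^2+\frac{\delta^2}2\|w\|^2$ to \eqref{mw}.
Let $(m_\delta,w_\delta)$ be the solution and $g_\delta$ its residual. Let
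$\phi$ and $k$ be the convex conjugates of $h+\frac\delta2\|\cdot\|^2$ and
$h_0+\frac{\delta^2}2\|\cdot\|^2$. Their gradients are Lipschitz with
constants $\delta^{-1}$ and $\delta^{-2}$, and $\nabla k(0)=0$. The
optimality conditions read
\begin{equation}\label{kktd}
\epsilon=g_\delta+m_\delta+w_\delta,\qquad
m_\delta=\nabla\phi(g_\delta),\qquad w_\delta=U^t\nabla k(Ug_\delta),
\end{equation}
and \eqref{acute} holds for this solution too. If $(m,w)$ is any solution of
\eqref{mw}, the monotonicity of $\partial h$ and $\partial h_0$ gives
\[
\la g_\delta-\delta m_\delta-g,\,m_\delta-m\ra\ge0,\qquad
\la g_\delta-\delta^2w_\delta-g,\,w_\delta-w\ra\ge0.
\]
Adding these inequalities, we obtain
\begin{equation}\label{stab}
2\|g_\delta-g\|^2+\delta\|m_\delta\|^2\le\delta\|m\|^2+\delta^2\|w\|^2.
\end{equation}

We also need a classical property of regularization paths. Let $\psi$ be
proper, closed and convex, and let $x_a$ minimize
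$\psi+\frac a2\|\cdot\|^2$. For $0<a<a'$, the monotonicity of $\partial\psi$
gives $(a'-a)\la x_{a'},x_a-x_{a'}\ra\ge a\|x_a-x_{a'}\|^2\ge0$. Thus
\begin{equation}\label{path}
\|x_a-x_{a'}\|^2\le\|x_a\|^2-\|x_{a'}\|^2.
\end{equation}

\subsubsection{Control of shrinkage and added noise}
The next lemma is where the quantity $\Phi$ appears.

\begin{lemm}\label{gauss}
Let $a\ge1$ and $\tau\ge0$. Let $\xi=\epsilon+\tau\zeta$, where $\zeta$ is an
independent copy of $\epsilon$, and let $M=\prox_{ah}(\xi)$. For every
$u\ge0$, each of the events
\[
\|M\|\le\sqrt R-3-u,\qquad\|\epsilon-(\xi-M)/a\|\le\Phi-3-u
\]
has probability at most $e^{-u^2/18}$.
\end{lemm}

\begin{proof}
Write $v=1+\tau^2$ and $\xi=\sqrt v\,\xi_0$. Apply \eqref{path} to
$\psi=(a/\sqrt v)h-\la\xi_0,\cdot\ra$, with the parameters $1/\sqrt v$ and
$1$. This gives
\[
\|M\|\ge\|\prox_{(a/\sqrt v)h}(\xi_0)\|.
\]
The first claim follows from \eqref{Rprox} and \eqref{conc}. We also get
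$q:=\bE\|M\|^2/n\ge R/n$.

Let $F=\|\epsilon-(\xi-M)/a\|$. Suppose first that $\tau\ge1$. Given $\xi$,
the vector $\epsilon$ is Gaussian with covariance $(1-1/v)I$, so
$\bE[F^2\mid\xi]\ge n/2\ge\Phi^2$. We conclude by applying \eqref{conc}
conditionally.

If $\tau<1$, then $F$ is a $3$-Lipschitz function of $(\epsilon,\zeta)$, and
it suffices to prove that $\bE F^2\ge\Phi^2$. Let $nd$ be the expected
divergence of $\prox_{ah}$ at $\xi$, so that $0\le d\le1$. Gaussian
integration by parts gives $\bE\la\epsilon,M\ra=nd$ and
$\bE\la\xi,M\ra=nvd$. In particular $vd^2\le q$, by the Cauchy--Schwarz
inequality. With $\theta=1/a\le1$, we find
\[
\bE F^2/n=1-2\theta(1-d)+\theta^2\big(v(1-2d)+q\big).
\]
If $d\le1/2$, we use $v\ge1$ to obtain
\[
\bE F^2/n\ge(1-\theta)^2+2\theta(1-\theta)d+\theta^2q
\ge(1-\theta)^2+\theta^2q.
\]
If $d>1/2$, we use $v\le q/d^2$. Put $x=\theta(1-d)<1/2$ and $z=x/(1-x)$.
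Then $d\le1-x$ and $1-2x\ge(1-z)^2$, so
\[
\bE F^2/n\ge1-2x+qx^2/d^2\ge(1-z)^2+z^2q.
\]
In both cases,
$\bE F^2/n\ge\min_z\{(1-z)^2+z^2q\}=q/(1+q)\ge\Phi^2/n$.
\end{proof}

\subsubsection{Control of large cancellations}
Proposition~\ref{comp} requires a bound on $\|w\|$. Since the signal has
arbitrary size, we must exclude that $m$ and $w$ are huge while $m+w$ is
small. This would happen if the random columns accurately fitted a large part
of the signal.

\begin{lemm}\label{cancel}
With probability at least $1-Ce^{-cn}$, either $\|\epsilon-g\|^2\ge n/2$, or
\eqref{mw} has a solution with $\|m\|\le n^2$.
\end{lemm}

\begin{proof}
As $\delta\to0$, we have $g_\delta\to g$ by \eqref{stab}, and every limit
point of $(m_\delta,w_\delta)$ satisfies \eqref{kkt}. By Fatou's lemma, it
suffices to bound by $Ce^{-cn}$, uniformly in $\delta$, the probability that
\begin{equation}\label{bad}
\|\epsilon\|\le2\sqrt n,\qquad\|m_\delta+w_\delta\|^2\le n/2,\qquad
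\|m_\delta\|>n^2.
\end{equation}
We drop the index $\delta$ for the rest of this proof. Almost surely
$g\ne0$. Let $m_\perp$ and $w_\perp$ be the components of $m$ and $w$
orthogonal to $g$.

\emph{First case: $\|m_\perp\|\le2n$.} Write $m=-ag+m_\perp$. On the event
\eqref{bad}, we have $\|g\|\le3\sqrt n$ and $|a|\,\|g\|\ge n^2-2n$. Moreover
$-a\|g\|\le\|m+w\|\le\sqrt n$, because $\la g,w\ra\ge0$. For large $n$ this
forces $a\ge2n$.

Let $x_a$ minimize $\phi+\frac a2\|\cdot\|^2$. Since
$\nabla\phi(g)+ag=m_\perp$, strong convexity gives
$\|g-x_a\|\le\|m_\perp\|/a\le1$. The curve $(x_a)_{a>0}$ is deterministic.
By \eqref{path}, its points of norm at most $4\sqrt n$ are covered by $16n+1$
balls of radius one: group them by the integer part of $\|x_a\|^2$. So
$\epsilon$ lies in one of $16n+1$ fixed balls of radius $\sqrt{n/2}+2$. By
\eqref{conc}, this has probability at most $Ce^{-cn}$.

\emph{Second case: $\|m_\perp\|>2n$.} Put $r=\|m_\perp\|$ and
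$r'=\|w_\perp\|$. Both are functions of $(g,Ug)$, and \eqref{bad} implies
$r'\ge n$. By \eqref{kktd}, the pair $(g,U)$ has density
\[
\varphi_1(g+m+w)\,\det\big(I+\nabla^2\phi(g)+U^t\nabla^2k(Ug)U\big)
\]
with respect to the product of Lebesgue and Haar measures.

Condition on $(g,Ug)$, with $r,r'\ge n$, and let $v_2=-m_\perp/r$. Write
$U=U_0V$, where $V$ fixes $g$ and the fixed representative $U_0$ is chosen so
that $w_\perp=r'V^tv_2$. Set
\[
S=\|m_\perp+w_\perp\|^2-(r-r')^2=2rr'\big(1-\la v_2,Vv_2\ra\big).
\]
As a function of $V$, the Gaussian factor is proportional to $e^{-S/2}$. For
uniform $V$, the variable $\la v_2,Vv_2\ra$ has density proportional to
$(1-x^2)^{(n-4)/2}$. By Lemma~\ref{det}(ii), the conditional density of $S$
on $[0,4rr']$ is therefore proportional to $\pi(S)Q(S)$, where
\[
\pi(S)=e^{-S/2}\Big(S\Big(1-\frac S{4rr'}\Big)\Big)^{(n-4)/2}
\]
and $Q$ is a polynomial of degree at most two, nonnegative on this interval.

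Let $J=[3n/4,7n/8]$. The function $e^{-S/2}S^{(n-4)/2}$ increases on
$[0,n-4]$, and the remaining factor of $\pi$ lies between $7/8$ and $1$ on
$[0,n]$. Hence
\[
\sup_{[0,n/2]}\pi\le Ce^{n/8}(2/3)^{n/2}\inf_J\pi\le Ce^{-n/15}\inf_J\pi.
\]
The equivalence of norms on polynomials of degree at most two gives, after
rescaling, $\int_0^{n/2}Q\le C\int_JQ$. So the conditional probability of
$S\le n/2$ is at most $Ce^{-n/15}$. Since \eqref{bad} implies $S\le n/2$, the
lemma is proved.
\end{proof}

\subsubsection{Conclusion}
Take $L=n$ for part (a). In both parts, set
\[
N=L^3,\qquad\delta=N^{-6},\qquad K=\delta^{-2}.
\]
Outside an event of probability $Ce^{-cn}\le Ce^{-ct^2}$, the conclusion of
Lemma~\ref{cancel} holds and $0.9\sqrt n\le\|\epsilon\|\le2\sqrt n$. We work
outside this event.

If \eqref{full} fails, then $\|\epsilon-g\|^2<n/2$. Thus $\|g\|\ge1$, and
some solution has $\|m\|\le n^2$. If both alternatives in (b) fail, then
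$\|g\|\ge1/L$ and some solution has $\|m\|<\sqrt R-t$. In either case,
\eqref{acute} and \eqref{stab} applied to this solution give
\[
\|g_\delta-g\|\le L^{-7},\qquad\|m_\delta\|\le\|m\|+1.
\]
By \eqref{acute} again, $g_\delta$, $m_\delta$ and $w_\delta$ have norm at
most $2n^2\le N$.

Let $f=\frac12\|\cdot-\epsilon\|^2+\phi$. By \eqref{kktd}, $g_\delta$ is the
point $g_U$ of Proposition~\ref{comp}, and $\nabla f(g_\delta)=-w_\delta$. We
have shown that $g_\delta$ belongs to the set $E(\epsilon)$ of all $x$ such
that
\[
1/N\le\|x\|\le N,\qquad\|\nabla f(x)\|\le N,\qquad\|\nabla\phi(x)\|\le N,
\]
and
\[
\|\epsilon-x\|\le\Phi-t+1\quad\text{or}\quad
\|\nabla\phi(x)\|\le\sqrt R-t+1.
\]

Fix $(\eta,\tau)\in\Gamma$, and suppose that $G=G_{\eta,\tau}$ is within
$1/K$ of $E(\epsilon)$. Let $a=1+\eta\le18N^3$, let $\xi$ and $M$ be as in
Lemma~\ref{gauss}, and put $M'=\nabla\phi(G)$. Over a distance $1/K$, the
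gradient $\nabla\phi$ varies by at most $1$, so $\|M'\|\le2N$. We have
$aG+M'=\xi$ and $G-\delta M'\in\partial h(M')$, which means that
$M'=\prox_{ah}(\xi-a\delta M')$. Therefore
\[
\|M'-M\|\le a\delta\|M'\|\le1,\qquad\|G-(\xi-M)/a\|\le1.
\]
It follows that $\|\epsilon-(\xi-M)/a\|\le\Phi-t+3$ or
$\|M\|\le\sqrt R-t+3$. By Lemma~\ref{gauss}, this has probability at most
$2e^{-(t-6)^2/18}$ with respect to $(\epsilon,\zeta)$.

Now apply Proposition~\ref{comp} conditionally on $\epsilon$. The grid
$\Gamma$ does not depend on $\epsilon$ and has at most $K^C$ points.
Integrating, we get
\[
\bP\big(g_\delta\in E(\epsilon)\big)\le K^Ce^{-(t-6)^2/18}\le L^Ce^{-t^2/72}.
\]
This proves the probability bounds in (a) and (b). The bound on $R_\sharp$
follows by taking $t$ to be a multiple of $\sqrt{\log n}$ for which the
failure probability is at most $1/n$.

Finally, under the additional assumptions in (b), the inequality
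$\|g\|<1/L$ implies that every appended column has inner product with $g$
smaller than $\lambda$ in absolute value. Then $\hat b_0=0$ and
$m=\prox_h(\epsilon)$. In this case \eqref{drop} follows from \eqref{Rprox}
and \eqref{conc}, outside a further event of probability $e^{-(t-1)^2/2}$.
\qed

\section{Two examples: sharpness and failure of the fast rate}
\label{examples}

In this section both penalties are $\ell_1$-norms and $\sigma=1$. We denote
the canonical basis of $\R^n$ by $e_1,\ldots,e_n$. Recall that the residual
of the LASSO with design $X$ is the projection of $y$ on
$\{g:\|X^tg\|_\infty\le\lambda\}$.

The first example shows that $\Phi$ is the right leading term in
Theorem~\ref{main}(a). For $T=\sqrt n$, it gives $R_\sharp/R\to1/2$.

\begin{prop}\label{sharp}
There is an $n\times n$ design with unit columns and the following property.
For every $T\in(0,\sqrt n]$, there is a $2$-sparse vector $\beta$ such that
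$T-2\le\sqrt R\le T$ and
\[
\sqrt{R_\sharp}\le\Phi+4
\]
whenever $X_0$ has sufficiently many independent uniform unit columns.
\end{prop}

\begin{proof}
Take the columns $e_1,\ldots,e_{n-1}$ and
$\sqrt{1-n^{-3}}\,e_1+n^{-3/2}e_n$, and let $X\beta=Te_n$. Letting
$\lambda\to\infty$ shows that $R\le T^2$.

If $\lambda\le n^{-1/2}$, the first $n-1$ coordinates of the residual are at
most $n^{-1/2}$ in absolute value. The root risk is then at least
$\sqrt{n-1}-1\ge T-2$. If $\lambda\ge n^{-1/2}$, then
$\bE\|\hat\beta_\lambda\|_1\le\bE\|y\|^2/(2\lambda)\le n^{3/2}$. The last
coordinate of $X\hat\beta_\lambda$ then has expected absolute value at most
one, and the root risk is at least $T-1$. Thus $\sqrt R\ge T-2$.

Now put $D=\sqrt{n+T^2}$ and $\lambda=n/D$. As columns are appended, the sets
$\{g:\|X_\sharp^tg\|_\infty\le\lambda\}$ decrease almost surely to the ball
of radius $\lambda$. By dominated convergence, $X_\sharp\hat\beta_\sharp$
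tends to $(1-\lambda/\|y\|)_+\,y$ in $L^2$. This vector is within
$\big|\|y\|-D\big|$ of $(T^2/D^2)y$, and
$\bE(\|y\|-D)^2\le2\operatorname{Var}\|y\|\le2$. The risk of $(T^2/D^2)y$ is
$nT^2/D^2$. For large $p_0$ we therefore have
\[
\sqrt{R_\sharp}\le\sqrt{nT^2/(n+T^2)}+2\le\Phi+4,
\]
since $T\mapsto\sqrt{nT^2/(n+T^2)}$ is $1$-Lipschitz.
\end{proof}

The second example uses nearly collinear columns, in the spirit of
\cite{DHL,ZWJ}, together with a large signal, as in \cite{Bel}.

\begin{prop}\label{counter}
There are an $n\times(2n-1)$ design with unit columns and a $1$-sparse vector
$\beta$ such that $\sqrt R\ge\sqrt n-C$. Hence, for every rotation invariant
$X_0$ independent of the noise,
\[
R_\sharp\ge n/2-C\sqrt{n\log n}.
\]
\end{prop}

\begin{proof}
Take the columns $e_1$ and $\sqrt{1-n^{-2}}\,e_1\pm e_j/n$ for
$2\le j\le n$, and let $X\beta=n^3e_1$. Fix $\lambda>0$, and write
$m=X(\hat\beta_\lambda-\beta)$ and $g=\epsilon-m$. Suppose that
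$\|\epsilon\|\le2\sqrt n$ and $\|m\|\le\sqrt n$. The optimality conditions
give
\[
\la g,n^3e_1+m\ra=\lambda\|\hat\beta_\lambda\|_1\ge\lambda\|n^3e_1+m\|.
\]
Hence $\lambda\le\|g\|\le3\sqrt n$ and $g_1\ge\lambda-6/n^2$. They also give
$\sqrt{1-n^{-2}}\,g_1+|g_j|/n\le\lambda$ for $j\ge2$, so that
$|g_j|\le(\lambda+6)/n\le9/\sqrt n$. We conclude that
\[
\|m\|\ge\min\big\{\sqrt n,\ \|(\epsilon_2,\ldots,\epsilon_n)\|-9\big\}
\]
whenever $\|\epsilon\|\le2\sqrt n$. Thus $\bE\|m\|\ge\sqrt n-C$ for every
$\lambda$. The second claim follows from Theorem~\ref{main}(a).
\end{proof}

In this example $s=1$, and every submatrix with $s$ columns has smallest
singular value one. For polynomial $p_0$, the rate announced in
\cite[Section 4]{Chr} would be $O(\log n)$, whereas the risk is at least
$(\frac12-o(1))n$ for every $\lambda$. By Theorem~\ref{main}(b), discarding
the random columns after fitting does not help for the values $\lambda\ge1$
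considered there. The argument of \cite[Section 3.2]{Chr} uses the inequality
\[
\|X_I^tX_Sv\|\ge\sigma_{\min}(X_I)\,\sigma_{\min}(X_S)\,\|v\|
\]
for two submatrices $X_I$ and $X_S$ with $s$ columns. This inequality is
false in general, for instance when their ranges are orthogonal.

\appendix

\section{Proof of Lemma \ref{det}}\label{app}

Let $u_1,\ldots,u_n$ be an orthonormal eigenbasis of $A$, with eigenvalues
$a_1,\ldots,a_n$. Write $u_J=\bigwedge_{i\in J}u_i$, and let $\Lambda^jB$ be
the $j$th exterior power of $B$. Expansion in principal minors gives
\begin{equation}\label{minors}
\det(A+V^tBV)=\sum_{j=0}^n\sum_{|J|=j}\Big(\prod_{i\notin J}a_i\Big)
\big\la u_J,(\Lambda^jV)^t(\Lambda^jB)(\Lambda^jV)u_J\big\ra .
\end{equation}
Complete $v_1,v_2$ to an orthonormal basis $v_1,\ldots,v_n$, and define $v_J$
in the same way.

(i) The matrix $H=\bE\,\Lambda^j(V^tBV)$ is positive semidefinite with trace
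$\mathsf e_j(B)$. It commutes with the action of sign changes and
permutations of $v_3,\ldots,v_n$. Write it in the basis $(v_J)_{|J|=j}$.
The sign changes show that $H_{JJ'}=0$ unless
$J\setminus\{1,2\}=J'\setminus\{1,2\}$. So $H$ is block diagonal, with blocks
of size at most two. The permutations show that $H_{JJ}$ is repeated on the
diagonal at least
\[
\binom{n-2}{|J\setminus\{1,2\}|}\ge\frac1{n^2}\binom nj
\]
times. The largest eigenvalue of $H$ is therefore at most
$2n^2\mathsf e_j(B)/\binom nj$. Inserting this in \eqref{minors} proves (i).

(ii) Let $W_\vartheta$ be the rotation by the angle $\vartheta$ in the plane
spanned by $v_2$ and $v_3$. Given $\la v_2,Vv_2\ra=\cos\vartheta$, the matrix
$V$ is distributed as $V_1W_\vartheta V_2$, where $V_1,V_2$ are independent
and uniform among the orthogonal matrices fixing $v_1$ and $v_2$. In the
basis $(v_i)$, every minor of $W_\vartheta$ is $0$, $\pm1$,
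$\pm\cos\vartheta$ or $\pm\sin\vartheta$. By \eqref{minors}, the conditional
expectation is a trigonometric polynomial in $\vartheta$ of degree at most
two. It is even, because the reflection $v_3\mapsto-v_3$ conjugates
$W_\vartheta$ to $W_{-\vartheta}$ and can be absorbed in $V_1$ and $V_2$.
Hence it is a polynomial of degree at most two in $\cos\vartheta$. \qed

\end{document}
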